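# Minimax AoI Regret of Channel Scheduling for Asynchronous Federated Learning in Non-Stationary Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless federated learning, failed uploads make client updates stale, and this staleness is measured by the age of information (AoI). We study a server that assigns $M$ clients to $N>M$ unknown non-stationary channels for $T$ rounds. For extremely non-stationary channels, whose states are chosen in advance by an adversary, the existing AoI regret bound grows as $\binom NM^{5/2}$, and it cannot hold without a restriction on outages. When every outage is shorter than $D\ge2$ rounds and $T$ exceeds an explicit threshold, we prove that the minimax AoI regret is

$$\Theta\left((N-M)\sqrt{\frac MN\,D^3\,T\,\log\frac{eN}{N-M}}\right),$$

with absolute constants. Up to a term polylogarithmic in $T$, the upper bound needs the restriction only on the benchmark's channels. The algorithm lets a client accept a new channel with probability equal to the reciprocal of its age, which makes the expected AoI linear. For piecewise-stationary channels with $C_T$ intervals, success probabilities at least $\mu\le1/4$, and $M/N$ bounded away from one, we obtain the rate $\tilde\Theta(\sqrt{C_TMNT/\mu^3})$ over long horizons against the optimal scheduler that knows the channel statistics.

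## I. Introduction

Asynchronous federated learning allows a server to aggregate whichever updates arrive in a round. Over wireless links, fading and jamming can exclude a client for many consecutive rounds. The server must therefore learn which channels keep the clients fresh, using only the outcomes of the transmissions it schedules.

For stationary channels, Fatale et al. [2] studied this task as a multi-armed bandit (MAB) problem with AoI regret as the objective. Prasad et al. [3] and Atay et al. [4] considered multiple sources. Song et al. [5] treated one source on non-stationary channels. Recently, Wang et al. [6] obtained bounds that are tight up to logarithms for drifting success probabilities, with independent outcomes and one transmission per round.

The closest work is that of Li et al. [1], who connected AoI to the convergence of federated learning and studied $M$ simultaneous clients. With $C=\binom NM$, they stated the bounds $\Omega(\frac{(N-M)^2}{N^2}\sqrt{NT})$ and $O(MC^2\sqrt{TC\log C})$ for adversarial channels. For piecewise-stationary channels they stated $\Omega(\sqrt{MT/N})$ and $O(M\sqrt{C_TNT\log^3T})$. Their adversarial upper bound identifies the average AoI with the reciprocal of the success rate. This step is invalid for arbitrary sequences (Remark 1).

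The difficulty is that AoI has memory. For memoryless losses, Zimmert et al. [7] determined the minimax regret of choosing $M$ of $N$ arms. For losses with bounded memory, the batching method of Arora et al. [8] gives regret of order $T^{2/3}$. Dekel et al. [9] showed that this exponent is unavoidable when the loss is the minimum of two consecutive real values. AoI is a sum of minima of consecutive failure indicators, so even the exponent $1/2$ is not evident.

To our knowledge, the minimax AoI regret on adversarial channels was not known even for one client. This paper makes three contributions.

- We give a collision-free handover rule under which the expected AoI is exactly linear in the channel selection probabilities, for every state sequence.
- Our main result determines the minimax AoI regret on extremely non-stationary channels, up to absolute constants, jointly in $M$, $N$, $D$ and $T$ (Theorems 1 and 2).
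- For piecewise-stationary channels, we improve the upper bound of [1] while competing with the optimal oracle. We also prove a lower bound that matches it up to logarithms when $M/N$ is bounded away from one (Theorems 3 and 4).

Section II describes the model, and Section III defines the regret and the handover rule. Section IV presents the algorithms and bounds, and Section V concludes. The lower bounds are proved in the appendices.

## II. System Model

### A. Procedure of Uploading

We use the transmission model of [1]. In round $t$, the server assigns distinct channels $x_1(t),\dots,x_M(t)\in\{1,\dots,N\}$ to the clients, and $X_t$ denotes the set of these channels. Let $\ell_k(t)=1$ if channel $k$ is Bad and $\ell_k(t)=0$ if it is Good. The server observes $\ell_k(t)$ only for $k\in X_t$. The AoI of client $i$ satisfies

$$a_i(0)=1,\qquad a_i(t)=1+\ell_{x_i(t)}(t)\,a_i(t-1).$$

The cost of a policy $\pi$ is $J_\pi=\mathbb E\sum_{t=1}^T\sum_{i=1}^Ma_i(t)$. We write $\mathcal F_t$ for the history through round $t$, and put

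$$K=N-M,\qquad \Lambda=\log\frac{eN}{K},\qquad \rho=K\sqrt{\frac MN},\qquad \kappa=\min\{M,K\}\le\frac{2MK}N.$$

All constants hidden by asymptotic notation in our results are absolute.

### B. Non-stationary Wireless Network

In the *extremely non-stationary* case, the array $(\ell_k(t))$ is arbitrary and is fixed before the first round. A client that always uses channel $k$ has AoI $1+c_k(t)$, where

$$c_k(0)=0,\qquad c_k(t)=\ell_k(t)\,(1+c_k(t-1)).\tag{1}$$

We call channel $k$ *$D$-regular* if it is never Bad in $D$ consecutive rounds. Equivalently, $1+c_k(t)\le D$ for all $t$.

In the *piecewise-stationary* case, all states are independent, and channel $k$ is Good in round $t$ with probability $\mu_k(t)\ge\mu>0$. The horizon consists of at most $C_T$ unknown intervals on which these means are constant.

## III. Problem Formulation and AoI Analysis

### A. Problem Formulation

For extremely non-stationary channels, we compare with a fixed set $U$ of $M$ channels, as the proofs in [1] do:

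$$R_\pi(T;U)=J_\pi-\sum_{t=1}^T\sum_{k\in U}(1+c_k(t)),\qquad R_\pi(T)=\max_{|U|=M}R_\pi(T;U).$$

For piecewise-stationary channels, $R_\pi(T)=J_\pi-J^*$. Here $J^*$ is the least cost of any policy that knows all means and all past states. This oracle is at least as strong as one that fixes or rotates the clients on the best $M$ channels.

**Remark 1.** Some control of outage lengths is necessary. Let $M=1$, $N=2$ and $T=4n$. In rounds $1,\dots,2n$, make every state Bad except that of one uniformly chosen channel in round $n$. Afterwards make both channels Good. Any policy misses the isolated success with probability $1/2$, and then pays an extra $n$ in each of rounds $n,\dots,2n$. Its regret on one of the two sequences is therefore at least $T^2/32$. Both channels are Good at least half of the time, so the success-count condition in the proof of [1, Theorem 3] does not suffice for that theorem.

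### B. Problem Transformation

Suppose that the clients occupy distinct channels and carry weights $v_i\ge1$. Given a proposed set $U'$ of $M$ channels, the *handover rule* acts as follows.

1. A client whose channel lies in $U'$ is offered that same channel. The remaining channels of $U'$ are offered one-to-one to the other clients, in index order.
2. Client $i$ accepts its offer with probability $1/v_i$, and otherwise stays where it is.

For one client whose weight is its age, this is the replacement rule of reservoir sampling [10].

**Lemma 1.** *Let $b_k=v_i-1$ if client $i$ occupies $k$ before the handover, and let $z_k=v_i$ if client $i$ occupies $k$ after it. Each quantity is zero if there is no such client. Then no collision occurs, and*

$$\mathbb E[z_k]=b_k+\mathbb I\{k\in U'\}.$$

*Proof:* Clients move only to distinct, previously vacant channels, so there is no collision. Suppose client $i$ occupies $k$. If $k\in U'$, then $z_k=v_i=b_k+1$. If $k\notin U'$, then $\mathbb Ez_k=v_i(1-1/v_i)=b_k$. A vacant channel offered to client $i$ has $\mathbb Ez_k=v_i/v_i=1$, and any other vacant channel has $z_k=0$. ∎

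To see the effect, take $v_i=a_i(t-1)$ and draw independent proposals with fixed marginals $p_k$. Lemma 1 and induction on (1) give

$$\mathbb E\sum_ia_i(t)=\sum_kp_k\,(1+c_k(t)).$$

The clients thus keep exploring, yet their expected AoI equals that of a random fixed assignment. It remains to learn $p$ from bandit feedback.

## IV. Channel Scheduling in Non-Stationary Environments

### A. Channel Scheduling in the Extremely Non-stationary Environment

We begin with the limit that applies to all policies.

**Theorem 1.** *Let $1\le M<N$, $D\ge2$ and $T\ge2D\Lambda N/M$. For every policy, there is a state sequence with all channels $D$-regular on which $R_\pi(T)=\Omega(\rho\sqrt{\Lambda D^3T})$.*

*Proof:* The argument is given in Appendix A.

Our algorithm combines the handover rule with mirror descent [11]. On $(0,1)$, define

$$\phi(p)=\log\frac{1+\sqrt p}{1-\sqrt p},\qquad g(p)=\frac2{\sqrt p}-\phi(p),\qquad f(p)=\frac{1-p}{\sqrt p},$$

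with $\phi(0)=f(1)=0$. The function $f$ is decreasing, $g$ is a decreasing bijection onto $\mathbb R$, and

$$g'(p)=-\frac1{p^{3/2}(1-p)},\qquad \phi'(p)=-p\,g'(p).\tag{2}$$

The behavior of $g$ at the two endpoints follows the hybrid regularizer of [7]. The maximum used in step 4 below resembles the delay-adapted estimator of [12].

---

**Algorithm 1: Mirror Descent with Age-Weighted Handover**

**Input:** $T$ and $D$. Set $\eta=\frac14\sqrt{\Lambda/(D^3T)}$.

**Initialization:** All channels are active, $p_k(1)=M/N$, $b_k(0)=r_k(0)=0$, $x_i(0)=i$ and $v_i(0)=1$.

**For** $t=1,\dots,T$:

1. Draw an $M$-set $U_t$ with $\mathbb P(k\in U_t\mid\mathcal F_{t-1})=p_k(t)$.
2. Apply the handover rule to $U_t$ with weights $v_i(t-1)$, obtaining $x_i(t)$ and $z_k(t)$. Transmit.
3. If $k$ was used and failed, set $r_k(t)=r_k(t-1)+1$ and $b_k(t)=z_k(t)$. Otherwise set both to zero. If $r_k(t)=D$, *retire* $k$ permanently and reset both to zero. Then set $v_i(t)=1+b_{x_i(t)}(t)$.
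4. Let $q_k(t)=\max\{p_k(s):t-r_k(t-1)\le s\le t\}$. For active $k$, define $\hat c_k(t)$ and $\tilde p_k(t)$ by
$$\hat c_k(t)=\frac{b_k(t)}{q_k(t)},\qquad g(\tilde p_k(t))=g(p_k(t))+\eta\,\hat c_k(t).$$
5. For active $k$, set $g(p_k(t+1))=g(\tilde p_k(t))-\lambda_t$, where $\lambda_t\ge0$ makes these probabilities sum to $M$.

For retired channels, $\hat c_k(t)=\tilde p_k(t)=p_k(t+1)=0$. Once only $M$ channels remain active, step 5 is skipped and they have $p_k=\tilde p_k=1$ in all later rounds.

---

When more than $M$ channels are active, $\lambda_t$ exists because $\sum_k\tilde p_k(t)\le M$. Step 1 can use systematic sampling: lay intervals of lengths $p_k(t)$ along $[0,M)$ and select those that meet $\zeta+\mathbb Z$, for a uniform $\zeta\in[0,1)$. The algorithm stores $O(N)$ numbers and solves only monotone scalar equations.

The weight $v_i(t)$ is the client's age, except that a retirement also resets it to one. A client therefore leaves a retired channel in the next round, and that channel is never used again.

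**Lemma 2.** *For every $t$ and every integer $j\ge1$, the expected number of clients with $v_i(t)>(j+1)D$ is at most $\kappa/j!$.*

*Proof:* Such a client has $v_i(t-D)>jD$ and no reset in rounds $t-D+1,\dots,t$. It must move in one of these rounds, since $D$ rounds on one channel produce a success or a retirement.

In each round, at most $\kappa$ clients are offered a different channel. Each one with weight above $D$ accepts with probability at most $1/D$. Summing over $D$ rounds proves the case $j=1$.

For $j\ge2$, condition on $v_i(t-D)>jD$. The probability of moving before a reset in the next $D$ rounds is at most $D/(jD)=1/j$. The claim follows by induction. ∎

We can now state the main result.

**Theorem 2.** *Let $1\le M<N$ and $T\ge D\Lambda$. For every state sequence and every set $U$ of $M$ channels that are $D$-regular, Algorithm 1 satisfies*

$$R_\pi(T;U)\le30\,\rho\sqrt{\Lambda D^3T}+O\big(K^2D^2\log^2(2MT)\big).$$

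*No assumption is made on the channels outside $U$. If they are also $D$-regular, the second term is absent.*

*Proof:* The channels of $U$ are never retired. Also, $q_k(t)$ is $\mathcal F_{t-1}$-measurable, and

$$q_k(t)\ge p_k(t),\qquad q_k(t)\ge q_k(t-1)\ \text{ whenever } b_k(t-1)>0.\tag{3}$$

*Step 1 (The estimates are optimistic).* Put $\hat c_k(0)=0$. For $k\in U$, Lemma 1 and (3) give

$$\mathbb E[\hat c_k(t)\mid\mathcal F_{t-1}]=\ell_k(t)\,\frac{b_k(t-1)+p_k(t)}{q_k(t)}\le\ell_k(t)\,(\hat c_k(t-1)+1).$$

Comparison with (1) yields

$$\mathbb E\,\hat c_k(t)\le c_k(t)\qquad(k\in U).\tag{4}$$

*Step 2 (Potential).* Define

$$\Phi(p)=\sum_{k\notin U}\phi(p_k)+\sum_{k\in U}\frac2{\sqrt{p_k}}\ \ge\ 2M,$$

and recall that $2/\sqrt p=\phi(p)+g(p)$. By (2), for $0<y\le y'<1$,

$$y\,(g(y)-g(y'))\le\phi(y')-\phi(y)\le y'\,(g(y)-g(y')).\tag{5}$$

Retiring a channel only lowers $\Phi$. The left inequality of (5) therefore gives

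$$\Phi(p(t))-\Phi(\tilde p(t))\ge\eta\sum_k\tilde p_k(t)\hat c_k(t)-\eta\sum_{k\in U}\hat c_k(t).$$

The right inequality gives

$$\Phi(p(t+1))-\Phi(\tilde p(t))\le\lambda_t\sum_kp_k(t+1)-\lambda_tM=0.$$

If only $M$ channels remain active, they form $U$ and $\Phi(p(t+1))=2M$, so again $\Phi(p(t+1))\le\Phi(\tilde p(t))$. In all later rounds, both sides of the first inequality vanish.

The series $\phi(p)=2\sqrt p\sum_{n\ge0}p^n/(2n+1)$ shows that $\phi(M/N)\le2\Lambda\sqrt{M/N}$. Since $\sqrt{MN}-M\le\rho$,

$$\Phi(p(1))-2M=K\phi(M/N)+2(\sqrt{MN}-M)\le4\rho\Lambda.$$

Telescoping gives

$$\sum_t\Big(\sum_k\tilde p_k(t)\hat c_k(t)-\sum_{k\in U}\hat c_k(t)\Big)\le\frac{4\rho\Lambda}\eta.\tag{6}$$

*Step 3 (Change of $p$ during an outage).* Fix $k,t$ with $b=b_k(t)>0$, and write $q=q_k(t)$ and $\tilde p=\tilde p_k(t)$. If $q=1$, then $\tilde p=1$ and (7) below is trivial. Assume $q<1$.

The last $r_k(t)<D$ rounds on channel $k$ are failures of a single client, and $b_k$ increases along them. Choose a round $s$ among them with $p_k(s)=q$. Then $q_k(u)=q$ for $s\le u\le t$. Since every $\lambda_u\ge0$,

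$$g(\tilde p)-g(q)\le\eta\sum_{u=s}^t\frac{b_k(u)}q\le\frac{\eta Db}q.$$

As $\tilde p\le q$, (2) shows that the left side is at least $q^{-3/2}\log\frac{1-\tilde p}{1-q}$. Hence, with $\xi=\eta Db\sqrt q$,

$$q-\tilde p\le(1-q)(e^\xi-1)\le(1-q)\,\xi e^\xi.$$

The assumption $T\ge D\Lambda$ gives $\eta\le1/(4D^2)$, so $\xi\le b/(4D)$. Using also $b\le2De^{b/(4D)}$, we obtain

$$b_k(t)-\tilde p_k(t)\hat c_k(t)=\frac{b\,(q-\tilde p)}q\le2\eta D^2G_k(t),\tag{7}$$

where $G_k(t)=f(q_k(t))\,b_k(t)\,e^{b_k(t)/(2D)}$. We set $G_k(t)=0$ when $b_k(t)=0$, so that (7) holds for all $k$ and $t$.

*Step 4 (Summing the errors).* Define

$$\Psi_k(t)=f(q_k(t))\,b_k(t)\,(D-r_k(t))\exp\frac{b_k(t)+D-r_k(t)}{2D},$$

again with value zero when $b_k(t)=0$.

Let $k$ be active at the start of round $t$, and condition on $\mathcal F_{t-1}$ and $U_t$. Only one client can use $k$ in this round: its occupant or, if it is vacant, the client to which it is offered. Let $\alpha_k$ be that client's weight $v_i(t-1)$, or $1$ if there is no such client. Write $r=r_k(t-1)$.

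If $b_k(t)>0$, then $b_k(t)=z_k(t)=\alpha_k$ and $r_k(t)=r+1$. Thus in all cases

$$G_k(t)+\Psi_k(t)\le f(q_k(t))\,z_k(t)\,(D-r)\exp\frac{\alpha_k-1+D-r}{2D}.$$

Under the conditioning, only $z_k(t)$ is random on the right, and Lemma 1 gives its mean. If $b_k(t-1)>0$, then $\alpha_k-1=b_k(t-1)$. By (3) and the monotonicity of $f$,

$$\mathbb E[G_k(t)+\Psi_k(t)\mid\mathcal F_{t-1},U_t]\le\Psi_k(t-1)+\sqrt e\,D\,\mathbb I\{k\in U_t\}\,f(p_k(t))\,e^{\alpha_k/(2D)}.\tag{8}$$

Abbreviate $p_k=p_k(t)$. The sum of $1-p_k$ over the active channels is at most $K$. It follows that

$$\mathbb E\sum_{k\in U_t}\frac{1-p_k}{p_k}\le K,\qquad\sum_{k\in U_t}(1-p_k)\le\kappa.$$

The numbers $(\alpha_k)_{k\in U_t}$ are a permutation of the client weights. We treat weights at most $2D$ directly and the others by Lemma 2:

$$\mathbb E\sum_{k\in U_t}(1-p_k)e^{\alpha_k/D}\le e^2\kappa+\kappa\sum_{j\ge1}\frac{e^{j+2}}{j!}=e^{2+e}\kappa\le112\,\kappa.$$

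The Cauchy–Schwarz inequality now gives

$$\mathbb E\sum_{k\in U_t}f(p_k)\,e^{\alpha_k/(2D)}\le\sqrt{112K\kappa}\le15\rho.$$

Summing (8), with $\Psi_k(0)=0$ and $\Psi_k(T)\ge0$, yields $\mathbb E\sum_{t,k}G_k(t)\le25D\rho T$.

Since $\sum_iv_i(t)=M+\sum_kb_k(t)$, we conclude from (4), (6) and (7) that

$$\mathbb E\sum_{t,i}v_i(t)-\sum_t\sum_{k\in U}(1+c_k(t))\le\frac{4\rho\Lambda}\eta+50\eta D^3\rho T\le30\rho\sqrt{\Lambda D^3T}.$$

*Step 5 (From weights to ages).* If all channels are $D$-regular, none is retired and $a_i(t)=v_i(t)$.

In general there are at most $K$ retirements. Let $V=\max_{i,t}v_i(t)$. The difference $a_i-v_i$ vanishes after a success. It grows only at a retirement, and then by at most $V$, so it never exceeds $KV$. It is positive only if the client's last reset was a retirement, which happens for at most $KV$ pairs $(i,t)$. Therefore

$$\sum_{t,i}(a_i(t)-v_i(t))\le K^2V^2.$$

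Lemma 2 gives $\mathbb P(V>(j+1)D)\le MT/j!$, and hence $\mathbb EV^2=O(D^2\log^2(2MT))$. ∎

**Remark 2.** By Theorems 1 and 2, the minimax AoI regret on $D$-regular channels is $\Theta(\rho\sqrt{\Lambda D^3T})$ for all $M<N$, $D\ge2$ and $T\ge2D\Lambda N/M$. This is $D^{3/2}$ times the memoryless rate of [7]. For $M\le N/2$ it reads $\Theta(\sqrt{D^3MNT})$. With $N=30$ and $M=20$, the factor $MC^{5/2}$ in [1] exceeds $10^{19}$, whereas $\rho\sqrt\Lambda<12$.

**Remark 3.** The additive term in Theorem 2 cannot be dropped in general. Let $M=1$, $N\ge16$ and $T\ge ND$. Make one uniformly random channel Good on one uniformly random residue class of rounds modulo $D$, and make every other state Bad. Each round tests one of $ND$ possibilities, so the first $n=\lfloor ND/2\rfloor$ rounds all fail with probability at least $1/2$. The policy's age is never below the benchmark's, and its expected regret is at least $n^2/4-nD=\Omega(K^2D^2)$.

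### B. Channel Scheduling in the Piecewise-stationary Environment

We again start with a lower bound.

**Theorem 3.** *Let $\mu\le1/4$ and $T\ge4C_TN/(M\mu)$. For every policy, there is a piecewise-stationary environment in which*

$$R_\pi(T)=\Omega\left(\frac{K^2}{N^2}\sqrt{\frac{C_TMNT}{\mu^3}}\right).$$

*Proof:* The argument is given in Appendix B.

Both bounds in this subsection rest on an age-weighted gap. Let $A_1(t)\ge\dots\ge A_M(t)$ be the sorted ages $a_i(t-1)$, with ties broken by index. Let $y_j(t)$ be the channel given to the $j$-th oldest client, and let $\mu_{(j)}(t)$ be the $j$-th largest mean. Define

$$\Gamma_t(n)=\sum_{j\le n}\big(\mu_{(j)}(t)-\mu_{y_j(t)}(t)\big)\ge0,\qquad\Delta_t=\sum_{j\le M}A_j(t)\big(\mu_{(j)}(t)-\mu_{y_j(t)}(t)\big).$$

The next lemma uses the performance-difference argument of [13]. It also shows that matching older clients to better channels is optimal, which is the analogue of the Max-Age rule for one transmission per round [6, Proposition 1].

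**Lemma 3.** *Suppose that all means lie in $[\mu,\mu^+]$, and put $\theta_t=\sum_{u=0}^{T-t}(1-\mu^+)^u$. Then every policy has $\Delta_t\ge0$ and*

$$\sum_t\theta_t\,\mathbb E\Delta_t\le R_\pi(T)\le\frac1\mu\sum_t\mathbb E\Delta_t.$$

*Proof:* Let $n_s(t)$ count the clients that fail in all of rounds $s,\dots,t$, with $n_s(s-1)=M$. Then $\sum_ia_i(t)=M+\sum_{s=1}^tn_s(t)$. For $1\le s\le t$,

$$n_s(t-1)\ge j\iff A_j(t)\ge t-s+1.\tag{9}$$

The clients counted by $n_s(t-1)$ are the oldest ones. Since $A_j(t)\le t$, (9) gives $\Delta_t=\sum_{s\le t}\Gamma_t(n_s(t-1))\ge0$.

Let $Z_{t,n}$ be the number of Bad channels among the $n$ channels of largest mean in round $t$. For $0\le n\le M$, define

$$W_T(n)=n,\qquad W_{t-1}(n)=n+\mathbb EW_t(Z_{t,n}).$$

By independence,

$$W_{t-1}(n)-W_{t-1}(n-1)=1+(1-\mu_{(n)}(t))\,\mathbb E\big[W_t(Z_{t,n-1}+1)-W_t(Z_{t,n-1})\big].$$

Backward induction shows that all increments of $W_t$ lie in $[\theta_t,1/\mu]$.

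Condition on the past and on the assignment in round $t$, and put $n=n_s(t-1)$. The sorted means of $y_1(t),\dots,y_n(t)$ are coordinatewise at most $\mu_{(1)}(t),\dots,\mu_{(n)}(t)$. Raise them to those values one at a time. An increase of $\delta$ in one mean lowers the expectation of $W_t(n_s(t))$ by an amount in $[\theta_t\delta,\delta/\mu]$, and the final expectation is $W_{t-1}(n)-n$. Consequently

$$\mathbb E\big[W_t(n_s(t))-W_{t-1}(n_s(t-1))+n_s(t-1)\big]$$

lies between $\theta_t\,\mathbb E\Gamma_t(n_s(t-1))$ and $\mu^{-1}\mathbb E\Gamma_t(n_s(t-1))$.

The sum of these expressions over $1\le s\le t\le T$ telescopes to $J_\pi-\sum_sW_{s-1}(M)$. The argument also applies to policies that know the means and the past states. Matching in sorted order makes every $\Gamma_t$ zero, so $J^*=\sum_sW_{s-1}(M)$. ∎

It now suffices to learn a ranking of the channels. We use exponential weights on ordered assignments, as in [14], with the projection method of [15] for tracking changes. The rewards are weighted by the current ages.

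Let $\mathcal P$ be the set of nonnegative $M\times N$ matrices with row sums one and column sums at most one. By the Birkhoff–von Neumann theorem, each such matrix is a mixture of collision-free assignments. Let $P^0$ have all entries $1/N$, and put $\mathcal P_\gamma=(1-\gamma)\mathcal P+\gamma P^0$. We write $H_M=\sum_{j\le M}1/j$ and

$$\mathrm{KL}(P'\|P)=\sum_{j,k}\Big(P'_{jk}\log\frac{P'_{jk}}{P_{jk}}-P'_{jk}+P_{jk}\Big).$$

---

**Algorithm 2: Age-Weighted Exponential Ranking**

**Input:** $T$, $C_T$ and $\mu$. Set $P(1)=P^0$ and

$$L=\Big\lceil\frac{3\log T}\mu\Big\rceil,\qquad\eta=\min\Big\{\frac1{4LN},\sqrt{\frac{C_TM\log T}{LNH_MT}}\Big\},\qquad\gamma=\frac{\eta LN}M.$$

**For** $t=1,\dots,T$:

1. Draw an assignment in which $y_j(t)=k$ with probability $P_{jk}(t)$. Transmit.
2. With $\omega_j(t)=\min\{A_j(t),L\}$ and $Q_k(t)=\sum_jP_{jk}(t)$, set
$$\hat Y_{jk}(t)=\frac{\omega_j(t)\,(1-\ell_k(t))\,\mathbb I\{k\in X_t\}}{Q_k(t)}.$$
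3. Let $P(t+1)$ minimize $\mathrm{KL}(\cdot\|\tilde P)$ over $\mathcal P_\gamma$, where $\tilde P_{jk}=P_{jk}(t)e^{\eta\hat Y_{jk}(t)}$.

---

**Theorem 4.** *For $T\ge N$, Algorithm 2 satisfies*

$$R_\pi(T)=O\left(\sqrt{\frac{C_TMNT\log(2M)}{\mu^3}}\,\log T+\frac{C_TMN\log^2T}{\mu^2}\right).$$

*If $C_T$ is unknown and is replaced by $1$ in $\eta$, the first term is multiplied by $\sqrt{C_T}$.*

*Proof:* Let $\bar\mu(t)$ be the average of the $M$ largest means, and put

$$\Xi=\mathbb E\sum_{t,j}\omega_j(t)\big(\mu_{(j)}(t)-\mu_{y_j(t)}(t)\big),\qquad B=\mathbb E\sum_t\omega_1(t)\bar\mu(t).$$

We bound each of these quantities in terms of the other.

Let $P^*(t)$ be the matrix of the sorted assignment, chosen constant on each stationary interval. Put $P^\gamma(t)=(1-\gamma)P^*(t)+\gamma P^0$. Since $Q_k(t)\ge\gamma M/N=\eta L$, we have $0\le\eta\hat Y_{jk}(t)\le1$.

The Pythagorean inequality for Bregman projections [15] states that $\mathrm{KL}(P'\|P(t+1))\le\mathrm{KL}(P'\|\tilde P)$ for all $P'\in\mathcal P_\gamma$. Together with $e^y\le1+y+y^2$ for $y\le1$, it gives

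$$\langle P^\gamma(t)-P(t),\hat Y(t)\rangle\le\frac{\mathrm{KL}(P^\gamma(t)\|P(t))-\mathrm{KL}(P^\gamma(t)\|P(t+1))}\eta+\eta\sum_{j,k}P_{jk}(t)\hat Y_{jk}(t)^2.$$

On each stationary interval, the divergences telescope to at most $M\log(N/\gamma)$. Given $\mathcal F_{t-1}$, the estimate $\hat Y_{jk}(t)$ has mean $\omega_j(t)\mu_k(t)$, and the last sum has mean at most

$$\omega_1(t)^2\sum_k\mu_k(t)\le LN\omega_1(t)\bar\mu(t).$$

Replacing $P^\gamma(t)$ by $P^*(t)$ costs at most $\gamma M\omega_1(t)\bar\mu(t)=\eta LN\omega_1(t)\bar\mu(t)$ in conditional expectation. Hence

$$\Xi\le\frac{C_TM\log(N/\gamma)}\eta+2\eta LNB.\tag{10}$$

For fixed $s$, the integers $n_s(t)$ are nonincreasing in $t$ and start from $M$. Therefore

$$\sum_{t\ge s:\ n_s(t-1)>0}\frac{n_s(t-1)-n_s(t)}{n_s(t-1)}\le H_M.$$

Given the past and the assignment, a term with $n=n_s(t-1)\ge1$ has mean $\frac1n\sum_{j\le n}\mu_{y_j(t)}(t)\ge\bar\mu(t)-\Gamma_t(n)$. We sum over the pairs with $s\le t<s+L$. For fixed $t$, (9) shows that exactly $\omega_j(t)$ of these values of $s$ satisfy $n_s(t-1)\ge j$. This gives

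$$B\le H_MT+\Xi.\tag{11}$$

We have $2\eta LN\le1/2$ and $N/\gamma\le M\max\{4N,\sqrt{NT}\}\le4T^2$. Thus (10) and (11) imply

$$\Xi\le\frac{2C_TM\log(4T^2)}\eta+4\eta LNH_MT.$$

Finally, $\mathbb E(a_i(t-1)-L)_+\le T(1-\mu)^L\le T^{-2}$, so $\sum_t\mathbb E\Delta_t\le\Xi+1$. Lemma 3 gives $R_\pi(T)\le(\Xi+1)/\mu$. Substituting either choice of $\eta$ proves the corresponding claim. ∎

**Remark 4.** For fixed $\mu$, the leading term improves on [1, Theorem 5] by a factor of order $\sqrt{M\log T/\log(2M)}$. The second term is also smaller than that bound whenever the latter is below $MT$. The constant in [1] contains the reciprocal of the smallest gap between channel sets, whereas Theorem 4 has no gap dependence. When $M/N$ is bounded away from one and $T\ge4C_TMN/\mu$, Theorems 3 and 4 agree up to logarithmic factors.

## V. Conclusions

Accepting a new channel with probability equal to the reciprocal of the age linearizes the expected AoI on every state sequence. This yields the minimax AoI regret for extremely non-stationary channels up to absolute constants. The result assumes an adversary that commits in advance, a known $D$, and a fixed assignment as the benchmark. For piecewise-stationary channels we compete with the optimal oracle. There a logarithmic gap remains, the gap widens as $M/N$ approaches one, and our $\sqrt{C_T}$ dependence requires $C_T$ to be known.

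## Appendix A: Proof of Theorem 1

We first adapt the change-of-measure argument of [16] to several clients. Let $m=\min\{M,\lceil K/2\rceil\}$. Let $U$ consist of channels $1,\dots,M-m$ and a uniformly random $m$-subset $I$ of the other channels.

**Lemma 4.** *Let $\nu\le1/4$, and suppose that $\epsilon=\frac18\sqrt{\nu N/(Mn)}\le\nu$. Given $U$, let all states in $n$ rounds be independent, with success probability $\nu+\epsilon$ on $U$ and $\nu$ elsewhere. Then every policy satisfies $\mathbb E|X_t\setminus U|\ge m/4$ for each $t\le n$.*

*Proof:* Choose $k$ uniformly from $I$, and put $S=U\setminus\{k\}$. Given $S$, the channel $k$ is uniform over the $K+1$ channels outside $S$. Let $E_k$ be the event that $k\in X_t$ and $|X_t\setminus S|\le m$. Let $\mathbb P_S$ be the law of the history when only the channels of $S$ have the larger mean.

For fixed $S$, at most $m$ of the events $E_k$, $k\notin S$, occur together. Their average probability under $\mathbb P_S$ is thus at most $m/(K+1)\le1/2$.

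By the chain rule, the relative entropy of $\mathbb P_S$ with respect to $\mathbb P_{S\cup\{k\}}$ is the expected number of uses of $k$ under $\mathbb P_S$, multiplied by $\mathrm{kl}(\nu,\nu+\epsilon)\le2\epsilon^2/\nu$. The average number of uses over $k\notin S$ is at most $n\min\{1,M/(K+1)\}\le2nM/N$. Pinsker's and Jensen's inequalities give

$$\mathbb P(E_k)\le\frac12+\sqrt{\frac{2\epsilon^2nM}{\nu N}}\le\frac34.$$

The expected number of $k\in I$ for which $E_k$ fails is therefore at least $m/4$.

This number never exceeds $|X_t\setminus U|$. The claim is clear if $|X_t\setminus U|\ge m$. Otherwise $E_k$ holds for every $k\in I\cap X_t$, and $|I\setminus X_t|\le|U\setminus X_t|=|X_t\setminus U|$. ∎

Now divide the horizon into $n=\lfloor T/D\rfloor\ge T/(2D)$ blocks of length $D$, and make all states Good in any leftover rounds. In each block, all channels are Good in the last round, round $d=\lfloor D/2\rfloor$ is a *test*, and all other states are Bad. Every channel is then $D$-regular, and only the tests carry information.

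A failed test raises a client's total AoI by exactly $d(D-d)\ge D^2/5$. It therefore suffices to choose random test states for which the policy has, in expectation, $\Omega(\rho\sqrt{\Lambda n})$ more failed tests than the best fixed set.

*Case $M<N/2$.* Apply Lemma 4 with $\nu=1/4$, which is allowed because $n\ge N/M$. Here $m\ge M/2$, so the expected excess over $U$ is at least $n\epsilon m/4\ge\sqrt{MNn}/128$. This suffices because $\rho\le\sqrt{MN}$ and $\Lambda\le2$.

*Case $M\ge N/2$.* As in [7], a full-information bound is enough. We prove one with the phase construction of [17]. Let $h=\lfloor\log_2(N/K)\rfloor$, so that $1\le h\le n$ and $\Lambda\le3h$. Form $K$ disjoint groups of $2^h$ channels, and label the channels of each group by $\{0,1\}^h$. Form $h$ phases of $n'=\lfloor n/h\rfloor\ge n/(2h)$ tests each.

In each test of phase $j$, toss a fresh fair coin for every group. A channel of that group is Good exactly when its $j$-th bit equals the coin. All remaining test states are independent fair coins. Every policy then has $Mn/2$ failed tests in expectation.

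In each group, some channel belongs to the worse half in every phase. Its expected number of failures is $n/2+\frac h2\mathbb E|\Sigma|$, where $\Sigma$ is a sum of $n'$ independent uniform signs. From $\mathbb E\Sigma^2=n'$ and $\mathbb E\Sigma^4\le3n'^2$, Hölder's inequality gives $\mathbb E|\Sigma|\ge\sqrt{n'/3}$.

All $N$ channels together have $Nn/2$ expected failures. Removing these $K$ channels leaves an $M$-set with at most $Mn/2-\frac K2\sqrt{hn/6}$ expected failures. This suffices because $\rho\le K$.

In both cases, some realization of the states attains at least the expected regret. ∎

## Appendix B: Proof of Theorem 3

Split the horizon into at most $C_T$ intervals of length at most $n=\lceil T/C_T\rceil\le2T/C_T$. On each interval, use an independent copy of the environment of Lemma 4 with $\nu=\mu$. The assumption on $T$ ensures that $\epsilon\le\mu$, so all means lie in $[\mu,2\mu]$. Earlier observations are independent of the current set $U$. Hence, in every round,

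$$\mathbb E|X_t\setminus U|\ge\frac m4,\qquad\Delta_t=\epsilon\sum_{i:\,x_i(t)\notin U}a_i(t-1).$$

Let $\tau=m/(16M\mu)$. For $t>\tau$, the event $a_i(t-1)\le\tau$ requires a success in one of the preceding $\lfloor\tau\rfloor$ rounds. Its probability is at most $2\mu\tau$. Therefore

$$\mathbb E\Delta_t\ge\epsilon\tau\Big(\frac m4-2\mu\tau M\Big)=\frac{\epsilon m^2}{128M\mu}.$$

Apply Lemma 3 with $\mu^+=2\mu$. If $T-t+1\ge1/\mu$, then $\theta_t\ge(1-e^{-2})/(2\mu)\ge1/(3\mu)$. Since $T\ge4/\mu$, at least $T/2$ rounds satisfy both this condition and $t>\tau$. The regret averaged over the environments is thus at least

$$\frac{T\epsilon m^2}{768M\mu^2}=\Omega\left(\frac{m^2}{M^2}\sqrt{\frac{C_TMNT}{\mu^3}}\right).$$

The theorem follows from $m/M\ge K/(2N)$. ∎
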